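# Causal Inference without Faithfulness or Smoothness: What Replaces Markov Equivalence for Discrete and Continuous Variables

Claude

*Autonomous unpublished manuscript*

For categorical variables, the Markov equivalence class of a causal graph can be learned without the Faithfulness assumption, in the sense of convergence almost everywhere with adherent local uniformity. This article determines what can be learned in that sense when each variable may be discrete or continuous. Graphs are acyclic, all variables are observed, data are IID, and distributions have densities, which need not be smooth. Three local moves on graphs generate an equivalence relation that is decidable in polynomial time. Its classes can be learned in the stated sense. No distinction within a class can be learned in that sense, or learned consistently under Faithfulness. Two graphs lie in the same class exactly when neither can be tested against the other.

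**1. Introduction.** How much of a causal structure can be learned by observation alone? When all variables are observed and categorical, the answer is its Markov equivalence class, which has a simple graphical description (Verma and Pearl 1990). Lin (2019) and Lin and Zhang (2020) show that this answer does not need the Faithfulness assumption. Some learning methods converge to the true class *almost everywhere* and with *adherent local uniformity*. Any such method must give up certain unfaithful states, and this explains why scientists may proceed as if Faithfulness held.

But most causal systems mix discrete variables, such as a diagnosis, with continuous ones, such as blood pressure. Without a smoothness assumption, independence given a continuous variable cannot be tested (Shah and Peters 2020). So some of the distinctions drawn by Markov equivalence are in doubt, and we need to know which survive. A natural guess is that only independence given *discrete* variables survives. That guess is wrong.

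I will identify the finest hypotheses that can be learned in Lin's two modes of convergence, for every finite set of discrete and continuous variables. The standing assumptions are acyclicity, the Markov condition with no hidden variables, IID data, and the existence of a density. The guiding idea is that a continuous variable, even when measured exactly, can do the work of a hidden variable. Its distant digits can carry messages that no sample of a given size will decode.

Section 2 gives an example, and section 3 reviews earlier work. The results are stated in section 4, made precise in section 5, and proved in sections 6 and 7.

**2. The Problem Illustrated.** Let $Z$, $X$, and $Y$ be binary: an invitation to take a treatment, the treatment, and recovery. Let $U$ be a continuous measure of prior health. All four are recorded. Suppose we know that the true structure is one of these:

$$G_{\text{right}}:\quad Z\to X\to Y,\qquad X\leftarrow U\to Y;$$
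$$G_{\text{left}}:\quad \text{the same edges, together with } Z\to Y.$$

The difference matters for policy. On the left, invitations can affect recovery even when treatment is held fixed.

Both graphs make $Z$ independent of $U$. The right one also makes $Z$ independent of $Y$ given $X$ and $U$. So the graphs agree on every independence whose conditioning set is discrete.

Still, data can refute the right graph. Under it, $P(x,y\mid z,u)\le P(y\mid x,u)$. Averaging over an interval $A$ of values of $U$ gives Pearl's (1995) instrumental inequality:

$$P(x,y\mid Z=0,\,U\in A)+P(x,1-y\mid Z=1,\,U\in A)\le 1. \tag{1}$$

Pearl derived it for a hidden confounder, and it may seem a weak use of a confounder that we have measured. It will turn out to be the best use that Lin's two modes allow.

Let the **Instrumental Region** consist of the distributions Markov to $G_{\text{left}}$ that satisfy (1) for all $x,y$ and all dyadic intervals $A$ for which the terms are defined. It contains every distribution Markov to $G_{\text{right}}$. It also contains every distribution Markov to $G_{\text{left}}$ whose chances $P(x,y\mid z,u)$ are all at most $1/2$, and many of those are faithful to $G_{\text{left}}$.

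**3. The Old Solutions.** One response to such problems is to assume Faithfulness (Spirtes, Glymour, and Scheines 1993). That links the graph to the conditional independences, but it supplies no way to test them. The hardness result of Shah and Peters persists when the two variables being tested are discrete (Neykov, Balakrishnan, and Wasserman 2021). Boeken et al. (2026) show that even pointwise consistency is impossible for finite-precision tests, and Sutherland (2026) pursues pointwise testability further. These results concern a single independence statement. They do not say which causal graphs can be told apart.

A second response is to add regularity. Boeken, Forré, and Mooij (2024) obtain consistent causal discovery on open dense sets of networks, for suitable exponential families and for uniformly bounded, uniformly equicontinuous conditional densities. But someone who wished to avoid assuming Faithfulness may also wish to know what can be done without such assumptions.

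The graphical side of the problem has been studied at its two extremes. Chickering (1995) characterizes Markov equivalence by local moves. Markham et al. (2022) do the same for graphs that agree on their unconditional independences.

Several ideas below are borrowed. Hiding information in the fine structure of a variable is the device behind the hardness results. My moves M1 and M2 adapt rules for hidden variables from Henson, Lal, and Pusey (2014) and Evans (2016). The inequality of section 7 is of the kind found by Pearl (1995) and Evans (2012). The design of learning methods from closed sets, and the use of Baire's theorem, follow Dembo and Peres (1994) and Genin and Kelly (2017). The main contribution is *completeness*: the moves account for every pair of graphs that cannot be told apart.

**4. A New Equivalence.** First, here is the solution to the example. A state is a graph paired with a distribution Markov to it.

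> **Theorem 1.** Consider the problem of choosing between $G_{\text{left}}$ and $G_{\text{right}}$, under the standing assumptions.
>
> 1. Every method that converges to the truth almost everywhere fails in some faithful state, and its domain of convergence is not maximal. In particular, no method is consistent under Faithfulness.
> 2. Some method converges to the truth almost everywhere and with adherent local uniformity, failing only in the states $(G_{\text{left}},P)$ with $P$ in the Instrumental Region.
> 3. Every method that achieves those two modes fails in all of those states.

Lin's guideline tells us to achieve the best achievable mode of convergence. In his categorical example, it requires sacrificing a plane of unfaithful states. Here it requires sacrificing the whole Instrumental Region, faithful states included.

Now for the general case. Write $\mathrm{pa}(v)$ for the parents of $v$. An edge $u\to v$ is **covered** if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Consider three moves, each of which preserves acyclicity.

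> **(M0)** Reverse a covered edge.
>
> **(M1)** Add or delete $u\to v$ when there is a path $u\to c\to v$ with $c$ continuous.
>
> **(M2)** Add or delete $u\to v$ when $u\ne v$, $u$ has a continuous parent, and $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$.

Call $G$ and $H$ **sample equivalent**, written $G\approx H$, if a sequence of moves turns one into the other. Let $\mathcal P(G)$ be the set of distributions Markov to $G$.

> **Theorem 2.** Let $G$ and $H$ be directed acyclic graphs on a finite set of discrete and continuous variables. Under the standing assumptions, the following are equivalent.
>
> (a) $G\approx H$.
>
> (b) Neither graph can be tested against the other: for every $n$ and every measurable set $E$ of samples of size $n$,
> $$\sup_{P\in\mathcal P(G)}P^n(E)=\sup_{P\in\mathcal P(H)}P^n(E).$$
>
> (c) $\mathcal P(G)$ and $\mathcal P(H)$ have the same weak closure.
>
> (d) The cores of $G$ and $H$, defined in section 5, are Markov equivalent.

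Cores can be computed in polynomial time, so sample equivalence can be decided in polynomial time.

A **question** is a partition of all the graphs on the given variables, and its blocks are the competing **hypotheses**.

> **Theorem 3.** Fix a finite set of discrete and continuous variables, and make the standing assumptions.
>
> 1. Some method converges to the true sample equivalence class almost everywhere and with adherent local uniformity.
> 2. If a question can be answered in those two modes, each of its hypotheses is a union of sample equivalence classes.
> 3. The same conclusion holds if the question can be answered by a method that converges to the truth in all faithful states.

So sample equivalence gives the finest question answerable in the two modes. Consistency under Faithfulness draws no further distinction. By theorem 1, it sometimes draws fewer.

**5. Definitions.** Let $V$ be the set of variables and $D$ the set of discrete ones. A discrete variable has a finite or infinite range $\{0,1,\dots\}$ with at least two values. A continuous variable is real valued, and I rescale it to $[0,1)$. Let $\mu_v$ be Lebesgue measure for continuous $v$, and a probability measure with full support for discrete $v$. A **distribution** always has a density with respect to $\mu=\bigotimes_v\mu_v$. Thus the members of $\mathcal P(G)$ are generated by kernels $K_v(\cdot\mid x_{\mathrm{pa}(v)})$ that have densities.

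As in Lin and Zhang (2020), each $\mathcal P(G)$ carries the total variation metric, and states with different graphs are separated. Topological terms refer to this metric unless I say otherwise. A **method** is a measurable map from finite samples to hypotheses. It **converges to the truth** in $(G,P)$ if its chance of returning the hypothesis containing $G$ tends to 1. It does so:

- **almost everywhere** if the failures are nowhere dense in each $\mathcal P(G)$;
- with **adherent local uniformity** if *every* state $(G,P)$ in which it converges to the truth has a neighborhood in $\mathcal P(G)$ on which it does so uniformly;
- on a **maximal domain** if no method converges to the truth in a strictly larger set of states.

The **cells** of level $m$ are the dyadic intervals of length $2^{-m}$ for a continuous variable. For a discrete variable they are the nonempty sets among $\{0\},\dots,\{m-1\}$ and the rest of the range. A **box** is a product of cells, possibly of different levels. Enumerate the boxes as $B_1,B_2,\dots$ and put

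$$\rho(P,Q)=\sum_i 2^{-i}\,|P(B_i)-Q(B_i)|.$$

This is at most the total variation distance, and it metrizes weak convergence of distributions. Let $\overline{\mathcal P}(G)$ be the $\rho$-closure of $\mathcal P(G)$ among distributions. For the empirical measure $\hat P_n$, the expectation of $\rho(\hat P_n,P)$ is at most $n^{-1/2}$. Hence, for every $P$,

$$P^n\big(\rho(\hat P_n,P)>n^{-1/4}\big)\le n^{-1/4}. \tag{2}$$

Call a variable **free** in a graph if it has no continuous parent, and **bound** otherwise. A **source** is a free continuous variable. A **channel** is a directed path of positive length whose interior variables, if any, are continuous. A set $A\subseteq V$ is **closed** if it contains every bound variable whose parents all lie in $A$. Write $\langle A\rangle$ for the least closed set including $A$.

A **core** of $G$ is constructed in four steps.

1. *Flatten.* Give each bound $v$, as its parents, exactly the discrete variables and sources that have a channel to $v$. The result is **flat**: bound continuous variables have no children, and a child of a source $s$ is also a child of every parent of $s$.
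2. *Promote.* If a bound discrete $d$ has $\mathrm{pa}(d)=\mathrm{pa}(s)\cup\{s\}$ for a source $s$, reverse $s\to d$ and flatten again. Say that $d$, which is now free, is **promoted over** $s$. Repeat while possible. A flat graph with nothing to promote is **normal**, and the result so far is a **normal form** of $G$.
3. *Choose sources.* A **twin** of a source $s$ is a continuous $t$ with $\mathrm{pa}(t)=\mathrm{pa}(s)\cup\{s\}$. Exchange names if necessary, so that each source precedes its twins in a fixed enumeration of $V$.
4. *Prune.* Simultaneously delete all edges $u\to v$ between bound variables such that $\mathrm{pa}(u)\subseteq\langle\mathrm{pa}(v)\rangle$.

Any order of promotions may be used.

Besides the elementary theory of d-separation (Lauritzen 1996), I use three published results.

> **(S1)** Two graphs are Markov equivalent exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl 1990). One can then be turned into the other by covered reversals of just the edges that they orient differently (Chickering 1995).
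>
> **(S2)** For variables with finitely many values, at least two each, the unfaithful parameters of a Bayesian network have Lebesgue measure zero (Meek 1995).
>
> **(S3)** Conditional independence is preserved by limits in total variation (Lauritzen 2024). So $\mathcal P(G)$ is complete, and its faithful members form an open subset.

A **step distribution** for $G$ is obtained by drawing cells of one level from a Bayesian network on $G$, and then drawing each variable independently from $\mu_v$ conditioned on its cell.

> **Lemma 1.** The faithful step distributions are dense in $\mathcal P(G)$.

*Proof.* Given $P\in\mathcal P(G)$, average each kernel density over the level-$m$ cells of the variable and its parents. The averages converge to the original densities in $L^1(\mu)$. Couple the two networks one variable at a time. The distance between their distributions is then at most the sum, over $v$, of the $P$-expected distance between the two kernels for $v$. These integrands are bounded and tend to zero in $\mu$-measure, so the sum tends to zero.

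Now perturb the network of cells to make it faithful, using S2. A conditional independence among the variables of a step distribution implies the same independence among their cells. QED

**6. Proof: What Cannot Be Told Apart.** Fix a continuous variable $c$ and a level $m$. Write an observation as $(\omega,\xi)$. Here $\xi\in[0,1)$ is the relative position of $c$ in its cell, and $\omega$ records everything else, including that cell.

Let $Q_1,\dots,Q_\ell$ be measures on the values of $\omega$, with combined mass 1. A **code** is a tuple $f=(f_1,\dots,f_\ell)$ of probability densities on $[0,1)$. Put

$$P_f=\sum_j Q_j\otimes f_j .$$

So a label $j$ is drawn together with $\omega$, and $\xi$ is drawn from $f_j$. The code is **separated** if the sets $\{f_j>0\}$ are disjoint, so that the label can be read from $\xi$. Let $\mathbf 1$ be the code whose densities are all uniform. The distance between two codes is the largest total variation distance between corresponding densities. It bounds the distance between the resulting distributions.

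For a subgraph $G$ of $G'$, say that $G$ **imitates $P$ within $G'$** if $c$, $m$, and the $Q_j$ can be chosen so that $P=P_{\mathbf 1}$, every $P_f$ lies in $\mathcal P(G')$, and $P_f$ lies in $\mathcal P(G)$ whenever $f$ is separated.

> **Lemma 2.** If $G'$ results from $G$ by adding $u\to v$ under M1 or M2, then $G$ imitates every step distribution for $G'$ within $G'$.

*Proof.* For M1, use the continuous variable $c$ on the path $u\to c\to v$, and let the label be the cell of $u$. Since $u$ is a parent of $c$, drawing $\xi$ from $f_j$ merely changes the kernel of $c$. So $P_f\in\mathcal P(G')$. If $f$ is separated, $v$ can read the cell of $u$ from $c$, and the edge $u\to v$ is unnecessary.

For M2, let $c$ be a continuous parent of $u$. Write the kernel for the cell of $u$ as a mixture, with weights $q_j$, of functions $g_j$ of the cells of its parents. Let the label be the index of the function used. Under $P_f$, the position $\xi$ has density $\bar f=\sum_jq_jf_j$, and $u$ uses $g_j$ with chance $q_jf_j(\xi)/\bar f(\xi)$. This is a factorization over $G'$. If $f$ is separated, the cell of $u$ is a function of the values of $\mathrm{pa}(u)$. These are parents of $v$, so $u\to v$ is again unnecessary. QED

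Say that $P_L$ tends to $R$ **in samples** if $P_L^n(E)\to R^n(E)$ for all $n$ and all measurable $E$. This is preserved by measurable maps. Expanding the $n$-fold product shows that it is also preserved by mixing with a fixed distribution.

For $0\le\tau\le1$, a **$\tau$-code** is a code with $f_j=1$ on $[\tau,1)$ and $f_j=\ell\cdot 1_{A_j}$ on $[0,\tau)$, where the $A_j$ partition $[0,\tau)$ into sets of equal measure. Thus $\mathbf 1$ is a 0-code, and every 1-code is separated. Given a $\tau$-code $f$ and $\tau'\in[\tau,1]$, cut $[\tau,\tau')$ into $\ell L$ equal intervals and deal them out to the $A_j$ in rotation. Call the resulting $\tau'$-code $f^{(L)}$.

> **Lemma 3.** The code $f^{(L)}$ is within $\tau'-\tau$ of $f$, and $P_{f^{(L)}}$ tends to $P_f$ in samples as $L\to\infty$.

*Proof.* The first claim is immediate. The densities $f_j^{(L)}$ are bounded by $\ell$, and their integrals over any interval converge to those of $f_j$. So the products $\prod_{i\le n}f^{(L)}_{j_i}(\xi_i)$ converge to $\prod_{i\le n}f_{j_i}(\xi_i)$ when integrated over rectangles. By boundedness and approximation in $L^1$, they converge against every integrable function on $[0,1)^n$. The chance of $E$ is a finite sum of such integrals. QED

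The next lemma extends convergence from $P$ to an imitation of $P$, which may be far away in total variation. It proceeds by small steps, in the manner of Ekeland (1974).

> **Lemma 4.** Suppose that $G$ imitates $P$ within $G'$. Suppose that a method converges to the truth almost everywhere, with adherent local uniformity, and in the state $(G',P)$. Then $G$ and $G'$ belong to the same hypothesis.

*Proof.* Let $h$ be the hypothesis containing $G'$. Let $e_n(f)$ be the chance under $P_f$ of not returning $h$ at sample size $n$. Each $e_n$ is continuous. Let $r(f)$ be the supremum of the radii $r\le1$ such that $e_n\to0$ uniformly on the open ball of codes of radius $r$ about $f$. The function $r$ is 1-Lipschitz. By adherent local uniformity, $r(f)>0$ exactly when $e_n(f)\to0$.

*Step 1.* Start with $f^1=\mathbf 1$ and $\tau_1=0$. Suppose that $f^k$ is a $\tau_k$-code with $r(f^k)>0$. Choose $N_k$, larger than its predecessors, so that $e_n\le1/k$ for all $n\ge N_k$ on the closed ball of radius $r(f^k)/2$ about $f^k$. Put

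$$\tau_{k+1}=\min\{1,\ \tau_k+r(f^k)/2\}.$$

Lemma 3 supplies a $\tau_{k+1}$-code $f^{k+1}$ within $\tau_{k+1}-\tau_k$ of $f^k$ such that

$$|e_n(f^{k+1})-e_n(f^k)|\le2^{-k}\qquad\text{for all } n\le N_k .$$

It lies in the ball, so $r(f^{k+1})>0$ and the construction continues.

*Step 2.* The steps have total length at most 1, so the $f^k$ converge to a code $f^\infty$. If $N_k\le n\le N_{k+1}$, then $e_n(f^{k+1})\le1/k$, and all later steps together change $e_n$ by at most $2^{-k}$. Thus $e_n(f^\infty)\to0$.

*Step 3.* It follows that $r(f^k)\to r(f^\infty)>0$, so $\tau_k=1$ for some $k$. Then $P_{f^k}\in\mathcal P(G)$, and the method converges to $h$ on a neighborhood of $P_{f^k}$ in $\mathcal P(G')$. That neighborhood includes a nonempty open subset of $\mathcal P(G)$. The method converges to the truth somewhere in that subset, so $G\in h$. QED

*Proof of Part 2 of Theorem 3.* It suffices to treat a single move. Graphs related by M0 have the same set of distributions, and two open dense subsets of it intersect. So they belong to the same hypothesis. For M1 and M2, lemma 1 gives a step distribution for the larger graph at which the method converges to the truth. Apply lemmas 2 and 4. QED

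Part 3 uses a consequence of Baire's theorem.

> **(B)** Suppose that a method converges to $h$ throughout a nonempty open subset of $\mathcal P(G)$. Then there is a nonempty open $O\subseteq\mathcal P(G)$ such that the method converges to no other hypothesis at any limit in samples of members of $O$.

Indeed, let $F_N$ be the set of distributions under which $h$ is returned with chance at least $2/3$ for all $n\ge N$. These sets are closed, both in total variation and under limits in samples. They cover the given open set, so one of them includes a nonempty open subset of $\mathcal P(G)$.

*Proof of Part 3 of Theorem 3.* Graphs related by M0 have the same faithful distributions. So let $G'$ add $u\to v$ to $G$ under M1 or M2, with $c$ as in lemma 2. Apply (B) to the hypothesis containing $G$. Choose a step distribution $P\in O$ and $\delta\in(0,1)$ such that $O$ includes the $2\delta$-ball about $P$ in $\mathcal P(G)$.

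Choose a step kernel $K'_v$ of the same level for the parents of $v$ in $G'$. Let $P'$ and $P''$ result from $P$ by replacing $K_v$ with $K'_v$ and with $\delta K'_v+(1-\delta)K_v$, respectively. By S2, a small perturbation of all the kernels makes both $P'$ and $P''$ faithful to $G'$, while keeping the closed $\delta$-ball about $P$ inside $O$.

Let $R$ be the distribution in which $v$ uses $K'_v$ when $\xi<\delta$ and $K_v$ otherwise. Then $R$ is faithful to $G'$. For an independence in $R$ that conditions on $c$ holds among the cells under $P'$, by restriction to $\xi<\delta$. Any other independence in $R$ holds among the cells under $P''$, by forgetting $\xi$.

Conditional on $\xi<\delta$, the distribution $R$ is a copy of $P'$ with $\xi$ rescaled. Replace that copy by a copy of $P'_f$, for a 1-code $f$, as in lemma 2. The result is within $\delta$ of $P$. It lies in $\mathcal P(G)$, because the only kernels affected are those of $c$ and of children of $c$, which can see whether $\xi<\delta$. So it lies in $O$. By lemma 3, $R$ is a limit in samples of such distributions. Since the method converges to the truth in $(G',R)$, (B) places $G$ and $G'$ in the same hypothesis. QED

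*Proof of Theorem 1.* For part 1, apply (B) to $G_{\text{right}}$ and take a faithful step distribution $P\in O$. Choose a very short cell $A$ of $U$ with positive chance. Define $R$ by changing $P$ only when $U\in A$. In that case, draw a fair bit $j$ and set $X=Z\oplus j$ and $Y=j$.

The distribution $R$ is Markov to $G_{\text{left}}$ and makes $Z$ and $Y$ dependent given $X,U$. For short enough $A$, it also retains every dependence of $P$, by S3. So it is faithful to $G_{\text{left}}$. Encoding $j$ in the position of $U$ within $A$ by 1-codes gives members of $\mathcal P(G_{\text{right}})$. They lie in $O$ if $A$ is short enough, and they tend to $R$ in samples. So the method fails in $(G_{\text{left}},R)$, the only state with distribution $R$.

Now alter the method to return $G_{\text{left}}$ whenever $\rho(\hat P_n,R)\le n^{-1/4}$. By (2), it gains this state and loses none. So its domain was not maximal. Finally, a method consistent under Faithfulness would converge almost everywhere, by S3 and lemma 1.

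For part 2, return $G_{\text{right}}$ exactly when $\hat P_n$ is within $\rho$-distance $n^{-1/4}$ of the Instrumental Region. The region is $\rho$-closed in $\mathcal P(G_{\text{left}})$. So, by (2), the method fails in exactly the stated states and converges locally uniformly in all others. The region is also nowhere dense. Any distribution can be perturbed so that $Z$ is nondegenerate and so that $X=0$ and $Y=Z$ on a short cell of $U$ with positive chance. This violates (1).

For part 3, suppose that the method converges to the truth in $(G_{\text{left}},P)$, with $P$ in the region. By local uniformity, it still does so after the density of $P$ is averaged over sufficiently fine cells of $U$. In each cell of positive chance, (1) holds.

For binary variables, a table $P(x,y\mid z)$ satisfying (1) is a mixture of deterministic tables $X=g(Z)$, $Y=g'(X)$ (see Bonet 2001). Indeed, (1) is Hall's condition for coupling the two rows without ever pairing $(x,y)$ with $(x,1-y)$. If $Z$ is degenerate, constant functions suffice. Take $(g,g')$ as the label. Every code keeps $Z$ independent of $U$, and a separated code makes the label a function of $U$. So $G_{\text{right}}$ imitates the averaged distribution within $G_{\text{left}}$, contradicting lemma 4. QED

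*Proof That (a) Implies (b) and (b) Implies (c) in Theorem 2.* A move M0 does not change $\mathcal P(G)$. For M1 and M2, lemmas 2 and 3 show that every step distribution for the larger graph is a limit in samples of distributions for the smaller. With lemma 1, this gives (b).

If (c) fails, we may suppose that some $P\in\mathcal P(H)$ lies outside $\overline{\mathcal P}(G)$. Let $E$ be the event $\rho(\hat P_n,\mathcal P(G))>n^{-1/4}$. By (2), its chance tends to 0 uniformly on $\mathcal P(G)$ and tends to 1 under $P$. So (b) fails. QED

**7. Proof: What Can Be Told Apart.** It remains to show that the three moves miss nothing. The proof has two stages. Independence given discrete variables will fix the edges into free variables, up to moves. Inequalities will then fix the edges into bound variables.

> **Lemma 5.** Each step in the construction of a core preserves sample equivalence. Two flat graphs with the same free variables, the same parents for those variables, and the same closed sets have the same pruning.

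*Proof.* To flatten, first use M1 to add an edge alongside every channel. Then take the bound continuous variables in reverse topological order and delete their outgoing edges. When $c\to v$ is deleted, we still have $\mathrm{pa}(c)\subseteq\mathrm{pa}(v)$, so M2 applies. A promotion is a covered reversal followed by flattening. So is the exchange of a source with a twin.

To prune, treat the bound variables $v$ in reverse topological order, so that earlier variables still have their original parents. Let $A=\langle\mathrm{pa}(v)\rangle$ in the original graph. Each member of $A\setminus\mathrm{pa}(v)$ is bound and has its parents in $A$. So M2 lets us make all members of $A$ that precede $v$ into parents of $v$, taking them in topological order. Then M2 lets us remove, in reverse order, those that are bound and have their parents in $A$. The parents that remain are those left by pruning.

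For the last claim, let $A$ be closed and $u$ bound. Then $\mathrm{pa}(u)\subseteq A$ exactly when $u\in A$ and $A\setminus\{u\}$ is not closed. So the closed sets determine $A=\langle\mathrm{pa}(v)\rangle$. They also determine the parents of $v$ after pruning, which are the $u\in A$ such that $A\setminus\{u\}$ is closed. QED

Let $\mathcal I_D(G)$ be the set of triples $(a,b,S)$ such that $S\subseteq D\setminus\{a,b\}$ d-separates the variables $a$ and $b$ in $G$. Write $G\preceq H$ if $\overline{\mathcal P}(H)$ includes a nonempty open subset of $\mathcal P(G)$. Otherwise $\overline{\mathcal P}(H)\cap\mathcal P(G)$, being closed, is nowhere dense in $\mathcal P(G)$. We already know that $G\approx H$ implies $G\preceq H$.

> **Lemma 6.** If $G\preceq H$, then $\mathcal I_D(H)\subseteq\mathcal I_D(G)$. In particular, $\mathcal I_D$ is constant on sample equivalence classes.

*Proof.* An independence with a discrete conditioning set is a family of polynomial equations in the chances of boxes. So each member of $\mathcal I_D(H)$ holds throughout $\overline{\mathcal P}(H)$. By lemma 1, that set contains a distribution faithful to $G$. QED

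> **Lemma 7.** Let $G$ and $H$ be normal, with $\mathcal I_D(G)=\mathcal I_D(H)$. By exchanging sources with twins and reversing covered edges between free discrete variables, $H$ can be turned into a flat graph with the same free variables as $G$ and the same parents for each of them. No exchange is needed if step 3 of the construction of a core has been applied to both.

*Proof.* Call two variables *inseparable* if no discrete set d-separates them. This means the same in $G$ and $H$. In either graph:

(i) Adjacent variables are inseparable, as are variables with a common continuous parent.

(ii) The parents of a free variable separate it from each of its other nondescendants. So anything inseparable from it is a parent or a descendant. Two free variables are inseparable only if adjacent, and hence two sources are always separable.

(iii) If $S$ separates $a$ from $b$, and $w\notin\{a,b\}$ is an ancestor of $a$, then $S\cup\{w\}$ separates them too. This follows from the moralization criterion, since the relevant ancestral set is unchanged.

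*Step 1. If $s$ is a source of $H$, then every discrete $G$-parent of $s$ lies in $W=\mathrm{pa}_H(s)$.*

Suppose that such a parent $w$ lies outside $W$. By (i) and (ii), $w$ is an $H$-descendant of $s$. Let $d$ be the earliest discrete variable, in a topological order of $H$, that lies on a directed $H$-path from $s$ to $w$. By flatness, a child of $s$ that has children is discrete. So $d$ is a child of $s$, and no other parent of $d$ descends from $s$.

By flatness and normality, $d$ has a parent $o\notin W\cup\{s\}$. Then $W$ separates $s$ from $o$, by (ii). But $W\cup\{w\}$ does not, since it opens $s\to d\leftarrow o$. This contradicts (iii) in $G$. The same claim holds with $G$ and $H$ interchanged.

*Step 2. The sources can be matched.*

Suppose that $s$ is a source of $H$ but is bound in $G$. Let $t$ be a source of $G$ that is a $G$-parent of $s$. By flatness and step 1, $\mathrm{pa}_G(t)\subseteq W=\mathrm{pa}_H(s)$. By step 1 again, the discrete $H$-parents of $t$ lie in $\mathrm{pa}_G(t)$, and so in $W$.

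By (i) and (ii), there is a directed $H$-path from $s$ to $t$. If it contained a discrete variable, the last such variable would be an $H$-parent of $t$, by flatness. It would then lie in $W$, producing a cycle. So the path is the single edge $s\to t$, and $W\subseteq\mathrm{pa}_H(t)$. The inclusions above are therefore equalities.

The choice of $t$ was unique. Two choices would be sources of $G$ with the common continuous $H$-parent $s$, contrary to (i) and (ii). By symmetry, $s$ is the only continuous $H$-parent of $t$. So $t$ is a twin of $s$ in $H$, and $s$ is a twin of $t$ in $G$. This cannot happen if sources precede their twins in both graphs.

When it does happen, exchange $s$ and $t$ in $H$. This preserves normality and $\mathcal I_D$, and it increases the number of shared sources. Eventually every source of $H$ is a source of $G$. The converse then holds too, since a source of $G$ that is bound in $H$ would yield a source of $H$ that is bound in $G$. By step 1, each source has the same parents in both graphs.

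*Step 3. The free discrete variables agree.*

Suppose that a discrete $r$ is free in $G$ but has a source $s$ as an $H$-parent. Then $r$ and $s$ are inseparable and both free in $G$. So $r\in\mathrm{pa}_G(s)=\mathrm{pa}_H(s)$, producing a cycle in $H$. The other direction is symmetric.

*Step 4. A free discrete variable $r$ has the same bound parents in both graphs.*

Let $d$ be a bound $G$-parent of $r$, and let $s$ be a source with $s\to d$ in $G$. Every discrete set separating $s$ from $r$ contains $d$. The free variables $s$ and $r$ are nonadjacent in $G$, hence also in $H$.

In $H$, the variable $d$ is inseparable from $s$ and is not a parent of $s$, so it descends from $s$. If it were not an $H$-parent of $r$, it would descend from $r$ as well. The $H$-parents of the later of $s$ and $r$ would then separate the two without containing $d$, a contradiction.

*Step 5. The remaining edges into free variables can be matched.*

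Let $G_0$ and $H_0$ keep only the edges into free variables. By (ii) and steps 2–4, they have the same adjacencies, and any edge that they orient differently joins two free discrete variables.

Suppose that $a\to w\leftarrow b$ is an unshielded collider in $G_0$, but $w\to b$ in $H_0$. If $a$ is free, then $a$ and $b$ are separable by (ii). If $a$ is bound, then $a\to w\to b$ in $H$ and $a$ is not a parent of $b$, so they are again separable by (ii). A separating set must omit $w$ because of $G$ and contain $w$ because of $H$. This is impossible. By symmetry, $G_0$ and $H_0$ have the same unshielded colliders.

By S1, covered reversals between free discrete variables turn $H_0$ into $G_0$. Free variables have the same parents in $H_0$ as in $H$, so these are also covered reversals in $H$. They preserve flatness. QED

> **Lemma 8.** Let $\tilde G$ be a normal form of $G$. Let $H$ be flat, with the same free variables as $\tilde G$ and the same parents for each of them. If $G\preceq H$, then every set closed in $\tilde G$ is closed in $H$.

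*Proof.* Suppose that $A$ is closed in $\tilde G$ but not in $H$. Then some bound $v\notin A$ has $\mathrm{pa}_H(v)\subseteq A$. In $\tilde G$, every bound variable outside $A$ has a parent outside $A$. Tracing back from $v$ gives a $\tilde G$-path

$$o=u_0\to u_1\to\dots\to u_k=v$$

that avoids $\mathrm{pa}_H(v)$, on which only $o$ is free. Its interior variables are discrete, by flatness. I will derive an inequality for $\overline{\mathcal P}(H)$ that is violated on a dense subset of $\mathcal P(G)$.

*Step 1. The inequality.* Take a short dyadic interval $I$ with halves $I_0$ and $I_1$. For $i=0,1$, let $x^i$ give the value $i$ to the discrete variables on the path and 0 to all other discrete variables. Let $E_i$ be the box in which:

- the discrete variables equal $x^i$;
- the continuous variables on the path lie in $I_i$;
- all other sources lie in $I$.

Write $E_{i,w}$ for its side at the variable $w$, and put

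$$\pi_i(P)=\prod_{r\text{ free in }H}P\big(X_r\in E_{i,r}\mid X_{\mathrm{pa}_H(r)}=x^i_{\mathrm{pa}_H(r)}\big).$$

I claim that every $P\in\overline{\mathcal P}(H)$ with $P(E_0),P(E_1)>0$ satisfies

$$\frac{P(E_0)}{\pi_0(P)}+\frac{P(E_1)}{\pi_1(P)}\le1. \tag{3}$$

The left side is $\rho$-continuous at such $P$, so it suffices to consider $P\in\mathcal P(H)$. Write $P(E_i)$ as an integral of a product of kernels. The bound continuous variables other than $v$ have no children and integrate to 1. The factors of the bound discrete variables other than $v$ are at most 1. Therefore

$$P(E_i)\le\pi_i(P)\,\lambda_i(E_{i,v}).$$

Here $\lambda_i$ is the law of $v$ when its discrete parents are set to $x^i$, and its source parents $s$ are drawn independently from $K_s(\cdot\mid x^i_{\mathrm{pa}(s)})$ conditioned on $E_{i,s}$.

No $H$-parent of $v$ is on the path. By flatness, no parent of one of those sources is on the path either. So $\lambda_0=\lambda_1$. Since $E_{0,v}$ and $E_{1,v}$ are disjoint, (3) follows.

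*Step 2. A route in the original graph.* The graphs $G$ and $\tilde G$ have the same sources. By construction, a $\tilde G$-parent of a bound $u_j$ either has a $G$-channel to $u_j$ or was promoted over a source that has one. A promoted variable has a $G$-channel from its source. Only $o$ can be a promoted variable on our path.

Let $o^*=o$ if $o$ is free in $G$. Otherwise let $o^*$ be the source over which $o$ was promoted, and choose a $G$-channel from $o^*$ to $o$. Also choose a $G$-channel to $u_1$ from $o$ or $o^*$, and a $G$-channel from $u_{j-1}$ to $u_j$ for each $j\ge2$.

Let $\Lambda$ be the set of variables on these channels. Its discrete members are exactly those on the path. Give each member other than $o^*$ a designated $G$-parent in $\Lambda$. On the channel from $o^*$ to $o$, if there is one, designate each variable's predecessor on that channel.

*Step 3. The perturbation.* Start with any $P\in\mathcal P(G)$ whose kernels have positive densities. Such distributions are dense. Choose $I$ so short that the chance of some continuous variable falling in $I$ is below a given $\varepsilon$.

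Say that a variable *shows* 1 if it equals 1 (when discrete) or lies in $I_1$ (when continuous), and shows 0 otherwise. For $w\in\Lambda\setminus\{o^*\}$, let $\beta_w$ be the bit shown by its designated parent. For $w\notin\Lambda$, let $\beta_w=0$. Change the kernels as follows.

- If $w$ is bound in $G$ and has a continuous parent in $I$, it takes the value $\beta_w$ if discrete, and is uniform on $I_{\beta_w}$ if continuous.
- If $w$ is a source in $\Lambda\setminus\{o^*\}$, its mass on $I$ is spread uniformly over $I_{\beta_w}$.

Call the new kernels $K'_w$ and the resulting member of $\mathcal P(G)$ $P'$. Its density agrees with that of $P$ wherever no continuous variable lies in $I$. So $P'$ is within $\varepsilon$ of $P$.

*Step 4. The violation.* For $r$ free in $G$, put $F_{i,r}=E_{i,r}$, except that $F_{i,o^*}=I_i$ when $o^*$ is continuous. Generate the variables in a topological order of $G$. As long as each free $r$ falls in $F_{i,r}$, every continuous variable lies in $I$, every member of $\Lambda$ shows $i$, and the discrete variables agree with $x^i$. Hence

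$$P'(E_i)\ \ge\prod_{r\text{ free in }G}K'_r\big(F_{i,r}\mid x^i_{\mathrm{pa}_G(r)}\big)\ >\ 0. \tag{4}$$

Compare this product with $\pi_i(P')$. A discrete variable free in $G$ contributes the same factor to both. For a source $s$, let $d_1,\dots,d_p$ be the variables promoted over it, in order. In $\tilde G$, each of $d_1,\dots,d_p,s$ has as parents $\mathrm{pa}_G(s)$ and its predecessors in this list. So their factors in $\pi_i(P')$ multiply to

$$P'\big(X_{d_j}=x^i_{d_j}\text{ for all }j,\ X_s\in E_{i,s}\ \big|\ X_{\mathrm{pa}_G(s)}=x^i_{\mathrm{pa}_G(s)}\big).$$

This is at most the factor for $s$ in (4). That is immediate when $E_{i,s}=F_{i,s}$. Otherwise $s=o^*$, $E_{i,s}=I$, and $o$ is one of the $d_j$. When $X_s\in I$, the variable $o$ copies the bit shown by $s$. So the displayed event implies $X_s\in I_i$ almost surely.

Thus $P'(E_i)\ge\pi_i(P')$ for both $i$, and the left side of (3) is at least 2. So $P'\notin\overline{\mathcal P}(H)$. Such $P'$ are dense in $\mathcal P(G)$, contradicting $G\preceq H$. QED

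For each graph $G$, fix a normal form and let $\nu(G)$ be the number of its closed sets. Define the **rank** of $G$ to be the pair

$$\big(-|\mathcal I_D(G)|,\ \nu(G)\big),$$

ordered lexicographically. Rank will serve as our measure of complexity.

> **Lemma 9.** If $G\preceq H$, then the rank of $G$ is at most that of $H$, with equality only if $G\approx H$.

*Proof.* By lemma 6, we may assume that $\mathcal I_D(G)=\mathcal I_D(H)$. Apply lemma 7 to the normal forms $\tilde G$ and $\tilde H$, turning $\tilde H$ into $H'$. The operations used do not change the number of closed sets. Since $H'\approx H$, they have the same weak closure, so $G\preceq H'$.

By lemma 8, every set closed in $\tilde G$ is closed in $H'$. So $\nu(G)\le\nu(H)$. If equality holds, the closed sets coincide. By lemma 5, $\tilde G$ and $H'$ then have the same pruning, and $G\approx H$. QED

*Completion of the Proof of Theorem 2.* If (c) holds, then $G\preceq H$ and $H\preceq G$, so lemma 9 gives (a). If (d) holds, S1 and lemma 5 give (a).

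Suppose that (a) holds, and apply steps 1–3 of the construction of a core to both graphs. The results are normal and equivalent. Lemma 7 matches their free variables and the parents of those variables, using only covered reversals between free discrete variables. Lemma 8, applied in both directions, shows that the matched graphs have the same closed sets. By lemma 5, they have the same pruning. Pruning neither uses nor changes edges into free variables, so it commutes with those reversals. The two cores therefore differ by covered reversals, which gives (d). QED

*Proof of Part 1 of Theorem 3.* By lemma 9, rank is constant on each class. List the classes in increasing rank, breaking ties arbitrarily. Given $n$ observations, return the first class $[H]$ with

$$\rho\big(\hat P_n,\overline{\mathcal P}(H)\big)\le n^{-1/4},$$

or the last class if there is none.

Consider a state $(G,P)$. If $P\in\overline{\mathcal P}(H)$ for some class $[H]$ earlier than $[G]$, then (2) shows that the method fails to converge to the truth. By lemma 9, $G\preceq H$ is false for every such $H$. So these $P$ form a finite union of nowhere dense subsets of $\mathcal P(G)$.

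Otherwise $P$ is at $\rho$-distance at least some $\gamma>0$ from all the earlier closures. Take any $P'\in\mathcal P(G)$ within total variation distance $\gamma/2$ of $P$, and any $n$ with $n^{-1/4}<\gamma/4$. Whenever $\rho(\hat P_n,P')\le n^{-1/4}$, the method returns $[G]$. By (2), its chance of error is at most $n^{-1/4}$ throughout this neighborhood. So it converges to the truth almost everywhere, and locally uniformly wherever it converges to the truth. QED

**8. Closing: The Scope of the Result.** If every variable is discrete, M1 and M2 never apply, and sample equivalence is Markov equivalence. If every variable is continuous, a normal form joins each source to the variables that cannot be d-separated from it by the empty set. By lemma 7, sample equivalence is then agreement on unconditional independences.

Between these extremes, the classes are in general neither the Markov classes nor the classes determined by independence given discrete variables. Move M1 shows that a single continuous variable among three or more makes the Markov class unlearnable in Lin's two modes. The example of section 2 shows that inequalities recover distinctions that those independences miss.

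The result has three limits. The upper bound in theorem 3 uses either adherent local uniformity or consistency under Faithfulness, and I do not claim it for convergence almost everywhere alone. I have determined the exact region that must be sacrificed only for the example. And hidden variables have been excluded throughout. Within those limits, the finest learnable hypothesis about a causal graph is the Markov equivalence class of its core.
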